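# Stability under exponential tilts implies uniqueness from samples in Gabor phase retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal can be stable for continuous Gabor phase retrieval and still not be determined by its Gabor magnitudes on a very fine lattice. The examples of Alaifari, Bartolucci, Steinerberger and Wellershoff arise from unstable signals when the Bargmann transform is multiplied by an exponential, an operation we call tilting. We prove that such a hidden instability is always present. If the spectrograms of all tilts of a signal have Poincaré constant at most $\nu$, then the signal is determined within $L^2(\mathbb R)$ by its Gabor magnitudes on every lattice of covering radius at most $c/\sqrt{\log\nu}$. This rate is optimal up to the value of $c$. We deduce that every signal whose Gabor transform has simple, uniformly separated zeros is determined by its magnitudes on all sufficiently fine lattices.

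## 1 Introduction

*Gabor phase retrieval* asks for the recovery of $f\in L^2(\mathbb R)$ from the modulus of
$$\mathcal Gf(x,\omega):=2^{1/4}\int_{\mathbb R}f(t)e^{-\pi(t-x)^2}e^{-2\pi it\omega}\,dt.$$
We write $f\sim g$ if $g$ is a unimodular multiple of $f$. In the sampled problem, $|\mathcal Gf|$ is known only on a lattice $\Lambda$. Our lattices have full rank and may be shifted, and we measure their fineness by the covering radius $\rho(\Lambda):=\sup_z\operatorname{dist}(z,\Lambda)$. As in [1], the set of *counterexamples* $\mathfrak C(\Lambda)$ consists of those $f$ for which some $g\not\sim f$ in $L^2(\mathbb R)$ satisfies $|\mathcal Gf|=|\mathcal Gg|$ on $\Lambda$.

Our starting point is a pair of known results.

- Every lattice admits counterexamples [4, 10]. For $a\mathbb Z^2$, one can take a sum of two Gaussians at distance $1/a$. Such signals are exponentially unstable for the continuous problem [2].
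- Alaifari, Bartolucci, Steinerberger and Wellershoff [1] asked whether a uniform stability bound excludes counterexamples on fine lattices. For stability on arbitrarily large balls, they showed that it does not. They multiply the Bargmann transform of the two-Gaussian example by an exponential. This shrinks one bump until it no longer affects the Poincaré constant.

We call the signals obtained from $f$ by such multiplications the *tilts* of $f$. Tilting preserves the property of being a counterexample, but it does not preserve stability. This suggests measuring the stability of all tilts at once.

**Question 1.** Must every counterexample on a fine lattice have an unstable tilt? If so, how unstable?

We answer both parts.

1. *Stability of all tilts restores uniqueness.* If the Poincaré constants of all tilts of $f$ are at most $\nu$, then $f\notin\mathfrak C(\Lambda)$ whenever $\rho(\Lambda)\le c/\sqrt{\log\nu}$ (Theorem 4). Nothing is assumed about the competitor $g\in L^2(\mathbb R)$.
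2. *The rate is optimal.* Among counterexamples, the least possible instability over all tilts lies between $e^{c/\rho^2}$ and $e^{C/\rho^2}$ (Theorem 6). Thus, up to the constant in the exponent, every counterexample hides as much instability as the pair of Gaussians.
3. *Local Lipschitz constants can be used instead.* Uniqueness also follows from a bound on the $L^2$ Lipschitz constants of the tilts (Corollary 7).
4. *Counterexamples have crowded zeros.* If the zeros of $\mathcal Gf$ are simple and $\sigma$-separated, with $\sigma\le1$, then every lattice with $\rho(\Lambda)\le c\sigma$ determines $f$ (Corollary 8). No decay is required of $f\in L^2(\mathbb R)$.

Earlier uniqueness theorems on lattices use priors of a different kind, such as compact support or membership in a shift-invariant space [11]. Uniqueness against all of $L^2(\mathbb R)$ was proved for the Gaussian in [1], and by Wellershoff [14] for Bargmann transforms of sufficiently small exponential type. Our results include Bargmann transforms of order two whose zeros have positive density. For uniqueness sets that are not lattices, see [8, 12].

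The role of Poincaré and Cheeger constants in Gabor phase retrieval was discovered by Grohs and Rathmair [13]; see also [3, 9]. Hypotheses that are uniform over exponential tilts are familiar in the theory of localization schemes [7].

## 2 Preliminaries and main concepts

Throughout, $c$, $C$ and the constants in $O(\cdot)$ and $\asymp$ are positive and absolute. We write $B(z,r)$ for a disc, $B_r:=B(0,r)$, and $\tau\cdot z:=\operatorname{Re}(\bar\tau z)$.

### 2.1 The Fock space and tilts

We identify $(x,\omega)$ with $z=x-i\omega$. For an entire function $F$ and $\tau\in\mathbb C$, set
$$[F](z):=|F(z)|e^{-\pi|z|^2/2},\qquad F_\tau(z):=e^{\pi\bar\tau z}F(z).$$
The Bargmann transform $\mathcal B$ is unitary from $L^2(\mathbb R)$ onto the Fock space $\mathcal F^2$ of entire functions with $[F]\in L^2(\mathbb C)$, and $|\mathcal Gf|=[\mathcal Bf]$. If $F=\mathcal Bf$ and $F_\tau\in\mathcal F^2$, the corresponding tilt of $f$ is $f_\tau:=\mathcal B^{-1}F_\tau$.

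The shift $F\mapsto F(z+\zeta)e^{-\pi\bar\zeta z-\pi|\zeta|^2/2}$ translates $[F]$ and commutes with tilting up to a constant factor. Shifting to the origin and using subharmonicity gives
$$[F](z)^p\le C\int_{B(z,1)}[F]^p,\qquad 1\le p\le2. \tag{1}$$
Let $s=[F]$ or $s=[F][V]$, with $F,V$ entire, and suppose that $s$ is bounded. The same shift and Cauchy's estimate give
$$|s(z)-s(z')|\le C|z-z'|\sup s. \tag{2}$$
In particular,
$$\sup_{\mathbb C}s\le2\sup_\Lambda s\qquad\text{if }\rho(\Lambda)\le c. \tag{3}$$

### 2.2 The Poincaré and the Cheeger constant

For an integrable weight $w$ on $\mathbb C$ and $q\in[1,2]$, let $C_q(w)$ be the best constant in
$$\inf_{b\in\mathbb R}\|\chi-b\|_{L^q(w)}\le C_q(w)\|\nabla\chi\|_{L^q(w)},$$
where $\chi$ ranges over the bounded real Lipschitz functions. This is the classical constant, without the restriction to meromorphic test functions made in [1, Section 2]. Thus $C_2(w)^{-2}$ is the spectral gap of the weighted Laplacian, and $C_1(w)^{-1}$ is the Cheeger constant.

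We recall that
$$C_r(w)\le6\,C_q(w),\qquad1\le q\le r\le2. \tag{4}$$
Indeed, a function with median zero has $L^q(w)$ norm at most three times its distance to the constants. Take $\chi$ with median zero, apply the $L^q$ inequality to $\operatorname{sgn}(\chi)|\chi|^{r/q}$, and use Hölder's inequality.

**Definition.** For $f\neq0$, $F=\mathcal Bf$ and $p,q\in[1,2]$, let
$$\mathcal P_{p,q}(f):=\sup_{\tau\in\mathbb C}C_q\big([F_\tau]^p\big).$$
We set $\mathcal P_{p,q}(f)=\infty$ if some $[F_\tau]^p$ is not integrable. Section 4.5 gives a version of our result that does not involve this convention.

### 2.3 Grids and a factorization lemma

A *grid of step $a$* is a lattice $\Lambda=\lambda_0+\mathbb Ze_1+\mathbb Ze_2$ with $|e_1-a|\le a/10$ and $|e_2-ia|\le a/10$. Every lattice of covering radius $\rho$ contains a grid of step $10\rho$. The adjoint lattice of a grid is
$$\Lambda^\circ:=\{\mu\in\mathbb C:\operatorname{Im}(\bar\mu e_1),\operatorname{Im}(\bar\mu e_2)\in\mathbb Z\}.$$
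Its nonzero elements satisfy $|\mu|\ge1/(2a)$.

The following lemma is standard.

**Lemma 1.** *Let $H$ be entire and $A\ge1$. Suppose that $|H|\le e^A$ on $B_{20r}$ and that $|H(z_*)|\ge e^{-A}$ for some $|z_*|\le r$. Then $H$ has at most $CA$ zeros $z_j$ in $\overline{B_{4r}}$, and $H=e^h\prod_j\frac{z-z_j}{r}$ on $B_{4r}$, where*
$$|\operatorname{Re}h|+r^2|h''|\le CA\quad\text{on }B_{3r}.$$

*Proof.* The count follows from Jensen's formula centred at $z_*$. On $|z|=5r$, each factor has modulus at least one. The maximum principle therefore gives $\operatorname{Re}h\le A$. Also $\operatorname{Re}h(z_*)\ge-CA$. Now apply Harnack's inequality and interior derivative estimates to $A-\operatorname{Re}h$. ∎

## 3 Ambiguities are locally exponential

Suppose that $F$ and $F+V$ have the same modulus on a fine grid. We show that, wherever $[F][V]$ is not too small, $V$ is very close to a multiple of $F_\mu$ for some $\mu\in\Lambda^\circ$.

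**Proposition 2.** *There are absolute constants $N_0\ge1$ and $\eta>0$ with the following property. Let $N\ge N_0$, let $\Lambda$ be a grid of step $a$ with $a^2N\le\eta$, and let $z_0\in\mathbb C$. Let $F,V$ be entire of order at most two, and assume that*

1. *$|F+V|=|F|$ on $\Lambda$;*
2. *$[F][V]\le1$ on $\mathbb C$, and $[F](z_0)[V](z_0)\ge e^{-N}$;*
3. *$\sup[F_\tau]\le e^N[F_\tau](z_*)$ for some $\tau$ and some $z_*$ with $|z_*-z_0|\le e^N$.*

*Then there are $\mu\in\Lambda^\circ$ and $\gamma\neq0$ such that*
$$\big|F(z)V(z)-\gamma e^{\pi\bar\mu z}F(z)^2\big|\,e^{-\pi|z|^2}\le e^{-4N},\qquad z\in B(z_0,5). \tag{5}$$

*Proof.* After a shift, we may assume $z_0=0$. Put $R=\sqrt N$. The constants below do not depend on $N_0$ or $\eta$. Since $a^2\le\eta$, we may take $a$ as small as needed.

**Step 1: factorization.** By assumption 2 and Jensen's formula,
$$FV\text{ has at most }Cr^2\text{ zeros in }\overline{B_r}\text{ for every }r\ge R. \tag{6}$$
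Let $P$ and $Q$ be the products of $(z-z_j)/R$ over the zeros in $\overline{B_{4R}}$ of $F$ and $V$, respectively. Write $F=Pe^\alpha$ and $V=Qe^\beta$ on $B_{4R}$. Lemma 1, applied to $FV$ with $r=R$, gives
$$\operatorname{Re}(\alpha+\beta)=O(N),\qquad(\alpha+\beta)''=O(1)\quad\text{on }B_{3R}. \tag{7}$$
By Hadamard's theorem, $\alpha'''(z)=2\sum(z-z_j)^{-3}$, summed over the zeros of $F$ with $|z_j|>4R$. Hence (6) gives $\alpha'''=O(1/R)$ on $B_{3R}$. The same holds for $\beta$.

By assumption 3, Lemma 1 also applies to $F_\tau/\sup[F_\tau]$, with $r=e^N$ and $A=Cr^2$. Tilting changes neither the zeros nor $(\log F)''$. Comparing the two factorizations and using (6), we obtain
$$\alpha''(0)=O(1)-\sum_{4R<|z_j|\le4e^N}z_j^{-2}=O(N),$$
where the sum runs over zeros of $F$. Therefore $\ell:=\alpha-\beta$ satisfies
$$\ell''=O(N),\qquad\ell'''=O(1/R)\quad\text{on }B_{3R}. \tag{8}$$

**Step 2: the slope of $\ell$ is quantized.** Let $Y:=F/V=e^\ell P/Q$. Assumption 1 says that
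$$\operatorname{Re}Y=-\tfrac12\quad\text{at all points of }\Lambda\text{ where }V\neq0. \tag{9}$$

Now let $z_j$ run over the $O(N)$ zeros of $PQ$, with sign $+$ for $P$ and $-$ for $Q$. Choose an absolute $\varepsilon\in(0,1)$ such that the discs $B(z_j,\varepsilon)$ have total area at most $|B_R|/5$. We claim that some $\zeta\in B_R$ outside these discs satisfies
$$\sum|\zeta-z_j|^{-1}\le CR,\qquad\Big|\sum\pm(\zeta-z_j)^{-2}\Big|\le C,\qquad\sum|\zeta-z_j|^{-3}\le C.$$
Over the part of $B_R$ outside the discs, the first and third sums have integrals $O(NR)$ and $O(N)$. There, the second sum equals, up to sign, the Beurling transform of $\varepsilon^{-2}\sum\pm1_{B(z_j,\varepsilon)}$. This function has $L^1$ norm $O(N)$, and the Beurling transform is of weak type $(1,1)$ [5, Chapter 4]. Since $|B_R|=\pi N$, each bound fails on at most a fifth of $B_R$ when $C$ is large. This proves the claim.

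On $\Delta:=B(\zeta,\varepsilon/2)$, the function $Y$ has a holomorphic logarithm. By (8), it satisfies $(\log Y)''=O(N)$ and $(\log Y)'''=O(1)$. Thus, for $|z|<\varepsilon/2$,
$$\log Y(\zeta+z)=b_0+b_1z+b_2z^2+O(1),\qquad b_1=\ell'(\zeta)+O(R),\qquad2b_2=\ell''(\zeta)+O(1). \tag{10}$$
We show that
$$|b_1-\pi\bar\mu|+|b_2|\le C\quad\text{for some }\mu\in\Lambda^\circ. \tag{11}$$
If $b:=|b_1|+|b_2|$ is at most a large absolute constant, take $\mu=0$.

Otherwise, note that $|Y|\ge1/2$ on $\Lambda\cap\Delta$ by (9). Hence the harmonic function
$$\operatorname{Re}(b_0+b_1z+b_2z^2)+C(1+ab)$$
is nonnegative for $|z|\le\varepsilon/2$. Its value at the centre dominates its Fourier coefficients on the boundary circle, so that value is at least $cb$. Harnack's inequality gives
$$\log|Y|\ge cb-C(1+ab)\ge10\quad\text{on }B(\zeta,\varepsilon/4).$$
By (9), each grid point $\lambda$ in this disc has an integer $k(\lambda)$ with
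$$\big|\operatorname{Im}\log Y(\lambda)-\pi\big(k(\lambda)+\tfrac12\big)\big|\le\tfrac1{100}.$$
The pure and mixed second differences of $\log Y$ along $e_1,e_2$ are $O(a^2N)$, hence at most one. So the second differences of $k$ vanish.

It follows that $k$ is affine on $\Lambda\cap B(\zeta,\varepsilon/20)$. That is, $k(\lambda)=\operatorname{Im}(\bar\mu\lambda)+\text{const}$ for some $\mu\in\Lambda^\circ$. At the points $z=\lambda-\zeta$, the polynomial $\operatorname{Im}((b_1-\pi\bar\mu)z+b_2z^2)$ is then within $O(1)$ of a constant. Since $a$ is small, its coefficients are bounded. This proves (11).

**Step 3: removing the exponential.** By (8), (10), (11) and Taylor's formula at $\zeta$,
$$\ell(z)=\ell_0+\pi\bar\mu z+O(N)\quad\text{on }B_{3R}$$
for some constant $\ell_0$. After changing $\operatorname{Im}\ell_0$ by at most $\pi$, the function $E(z):=e^{\ell_0+\pi\bar\mu z}$ is real on $\Lambda$. Set $\tilde F:=FE^{-1/2}$ and $\tilde V:=VE^{1/2}$. By (7),
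$$|\tilde F|,|\tilde V|\le e^{CN}\quad\text{on }B_{3R}, \tag{12}$$
and assumption 1 becomes
$$2\operatorname{Re}\big(\tilde F\,\overline{\tilde V}\big)+|\tilde V|^2/E=0\quad\text{on }\Lambda. \tag{13}$$

We next bound $1/E$. By Cartan's lemma, $|Q|\ge(\varepsilon_1/e)^{\deg Q}$ outside at most $\deg Q$ discs whose radii sum to at most $2\varepsilon_1R$. These discs contain at most $C(N+\varepsilon_1^2N/a^2)$ grid points. Let $v=\mu/|\mu|$, or $v=1$ if $\mu=0$. The disc $B(-2Rv,R/2)$ contains at least $cN/a^2$ grid points.

For a small absolute $\varepsilon_1$, one of the latter points, say $\lambda$, therefore satisfies $|Q(\lambda)|\ge e^{-CN}$. By (9), $1/2\le|Y(\lambda)|\le e^{CN}|E(\lambda)|$. Consequently
$$|1/E|\le e^{CN-\pi|\mu|R/2}\quad\text{on }B_R. \tag{14}$$

**Step 4: polarization.** Let $\vartheta$ be the constant $1/E$ if $\mu=0$, and let $\vartheta=0$ otherwise. With the notation $S^*(w):=\overline{S(\bar w)}$, define
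$$H(z,w):=\tilde F(z)\tilde V^*(w)+\tilde V(z)\tilde F^*(w)+\vartheta\,\tilde V(z)\tilde V^*(w).$$
Choose the base point of the grid with $|\lambda_0|\le2a$, and introduce coordinates $(x_1,x_2)\in\mathbb C^2$ by
$$z=\lambda_0+x_1e_1+x_2e_2,\qquad w=\bar\lambda_0+x_1\bar e_1+x_2\bar e_2.$$
Put $J=R/(3a)$. By (12)–(14), $|H|\le e^{CN}$ on the bidisc $|x_1|,|x_2|\le J$, and $|H|\le e^{CN-cJ}$ at its integer points.

Let $D=\lfloor\varepsilon_2J\rfloor$ with $\varepsilon_2\le1/2$. On the bidisc of radius $D$, the function $H$ differs by at most $e^{CN}\varepsilon_2^{2D}$ from its Taylor polynomial of degree $2D$ in each variable. For complex $|x|\le D$, the moduli of the Lagrange polynomials with nodes $-D,\dots,D$ sum to at most
$$(4D)^{2D}/(2D)!\le(2e)^{2D}.$$
Interpolating the Taylor polynomial in both variables gives, on this smaller bidisc,
$$|H|\le e^{CN}(2e)^{4D}\big(\varepsilon_2^{2D}+e^{-cD/\varepsilon_2}\big)\le e^{CN-D},$$
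provided that $\varepsilon_2$ is a small absolute constant.

If $N_0$ is large, the smaller bidisc contains all points $(z,w)=(z,0)$ with $|z|\le5$. Hence, for some constant $\kappa$,
$$\big|\overline{\tilde V(0)}\,\tilde F(z)+\kappa\tilde V(z)\big|\le e^{CN-D},\qquad|z|\le5.$$
Here $D\ge cR/a\ge cN/\sqrt\eta$. For small $\eta$, setting $z=0$ and using $|\tilde F(0)\tilde V(0)|\ge e^{-N}$ shows that $|\kappa|\ge e^{-CN}$.

Finally, multiply the inequality by $|\tilde F/\kappa|$. Since $\tilde F\tilde V=FV$ and $\tilde F^2=F^2/E$, we obtain (5), with $-\mu$ in place of $\mu$, once $\eta$ is small enough. ∎

## 4 On the stability of tilted signals

### 4.1 On the concentration of the tilts

For $F\neq0$, put
$$M(\tau):=\sup[F_\tau],\qquad\psi_\tau:=[F_\tau]/M(\tau)\le1.$$

**Lemma 3.** *Let $F=\mathcal Bf$ with $\mathcal P_{p,2}(f)\le\nu$, where $\nu\ge2$.*

*(a) For every $z_0$, there are $\tau$ and $z_*$ with $|z_*-z_0|\le2\nu$ and $\psi_\tau(z_*)\ge c\nu^{-2}$.*

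*(b) There is $m\in\mathbb C$ such that $M(\tau)\le C\nu^2M(0)e^{\pi\tau\cdot m}$ for $|\tau|\le1/\nu$.*

*Proof.* Let $I(\tau)=\int[F_\tau]^p$, and let $m(\tau)$ be the barycentre of the probability density $[F_\tau]^p/I(\tau)$. The Poincaré inequality, applied to truncations of linear functions, shows that its covariance matrix has norm at most $\nu^2$. So at least half of its mass lies within $2\nu$ of $m(\tau)$. By this and (1), some $z_*$ in that disc satisfies
$$c\nu^{-2}I(\tau)\le[F_\tau](z_*)^p\le M(\tau)^p\le CI(\tau). \tag{15}$$
Moreover, $\nabla\log I(\tau)=p\pi\,m(\tau)$, and the Hessian of $\log I$ has norm at most $(p\pi\nu)^2$.

Since $[F]>0$ almost everywhere, $I(\tau)e^{-p\pi\tau\cdot z_0}\to\infty$ as $|\tau|\to\infty$. At a minimum of this function we have $m(\tau)=z_0$, which proves (a). For (b), expand $\log I$ at $0$ and use (15), with $m=m(0)$. ∎

### 4.2 Answering Question 1

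**Theorem 4 (Main result).** *There is an absolute constant $c_0>0$ with the following property. Let $p,q\in[1,2]$ and $\nu\ge2$, and let $\Lambda$ be a lattice with*
$$\rho(\Lambda)\le\frac{c_0}{\sqrt{\log\nu}}.$$
*If $f\neq0$ satisfies $\mathcal P_{p,q}(f)\le\nu$, and $g\in L^2(\mathbb R)$ satisfies $|\mathcal Gg|=|\mathcal Gf|$ on $\Lambda$, then $f\sim g$.*

The idea is to pass to a tilt at which the phases of the two signals differ most visibly. Proposition 2 then produces a tilt with a bump surrounded by a deep valley, and the Poincaré inequality forces this bump to carry almost all the mass. This will contradict the choice of the first tilt.

*Proof.* By (4), we may assume $q=2$ after replacing $\nu$ by $6\nu$. We may also assume that $\Lambda$ is a grid of step $a\le Cc_0/\sqrt{\log\nu}$. Put $N=K\log\nu$. We first fix the absolute constant $K$ large. We then fix $c_0$ so small that $a^2N\le\eta$ and $a$ is as small as required below.

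Let $F=\mathcal Bf$ and $G=\mathcal Bg$, and suppose that $f\not\sim g$. On $\Lambda':=\{\lambda\in\Lambda:F(\lambda)\neq0\}$, the quotient $u=G/F$ is unimodular. It is not constant, since otherwise $G-uF$ would vanish on $\Lambda$, and hence everywhere by (3).

**Step 1: an extremal tilt.** Define
$$\delta:=\sup\big\{\psi_\tau(\lambda)^2\psi_\tau(\lambda')^2\,|u(\lambda)-u(\lambda')|:\tau\in\mathbb C,\ \lambda,\lambda'\in\Lambda'\big\}\in(0,2].$$
Choose $\tau_0,\lambda_1,\lambda_2$ at which this expression is at least $\delta/2$. Replace $F$ and $G$ by $F_{\tau_0}$ and $G_{\tau_0}$, which leaves the family of tilts of $F$ unchanged. After relabelling the two points and multiplying $G$ by a unimodular constant, we have
$$u(\lambda_2)=1,\qquad\psi_0(\lambda_2)\ge\psi_0(\lambda_1),\qquad\psi_0(\lambda_1)^2\psi_0(\lambda_2)^2|u(\lambda_1)-1|\ge\delta/2. \tag{16}$$

Let $V=G-F$. Each function $[F_\tau][V_\tau]$ is bounded, because all exponential factors can be moved onto $F$. Put $s=[F][V]$, and rescale $F$ and $G$ by a common constant so that $\sup s=1$.

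By the definition of $\delta$, we have $[F_\tau][V_\tau]\le\delta M(\tau)^4/[F_\tau](\lambda_2)^2$ on $\Lambda$. By (3), the same bound holds on $\mathbb C$ with an extra factor two. On the other hand, (16) gives $s(\lambda_1)[F](\lambda_2)^2\ge\delta M(0)^4/2$. Therefore
$$s(z)\le4s(\lambda_1)\frac{M(\tau)^4}{M(0)^4}e^{-2\pi\tau\cdot(z+\lambda_2)},\qquad z,\tau\in\mathbb C.$$
The choice $\tau=0$ gives $s(\lambda_1)\ge1/4$. Optimizing over $|\tau|=1/\nu$ and using Lemma 3(b) gives
$$s(z)\le C\nu^8e^{-2\pi|z+\lambda_2-2m|/\nu}.$$
Hence $X:=\{s\ge e^{-N}\}$ is compact, with diameter at most $L:=CN\nu$.

**Step 2: one exponential describes a whole component.** Let $X_1$ consist of the points that can be reached from $\lambda_1$ by a finite chain in $X$ with steps of length at most $4$. This set is compact. In a shortest chain, non-consecutive points are more than $4$ apart, so such a chain has at most $CL^2$ steps.

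By Lemma 3(a), Proposition 2 applies at every point of $X$ when $K$ is large. Suppose that $z,z'\in X$ satisfy $|z-z'|\le4$, and let $(\gamma,\mu)$ and $(\gamma',\mu')$ be their parameters. By (2), $s\ge e^{-N}/2$ on $B(z',ce^{-N})$. On that disc, (5) gives
$$\frac{\gamma'}{\gamma}\,e^{\pi(\overline{\mu'}-\bar\mu)\zeta}=1+O(e^{-3N}).$$
Cauchy's estimate yields $|\mu-\mu'|\le Ce^{-2N}$. Thus $\mu=\mu'$ and $\gamma'/\gamma=1+O(e^{-3N})$.

From now on, let $(\gamma,\mu)$ be the parameters at $\lambda_1$, and set
$$t:=|\gamma|\,[F_{\mu/2}]^2,\qquad\Omega_j:=\{z:\operatorname{dist}(z,X_1)\le j\}.$$
Following the chains, we obtain
$$|t-s|\le e^{-4N}+CL^2e^{-3N}\le e^{-2N}\quad\text{on }\Omega_4.$$
No point of $\Omega_4\setminus X_1$ belongs to $X$. Hence
$$t(\lambda_1)\ge\tfrac15,\qquad t\le2\ \text{ on }X_1,\qquad t\le2e^{-N}\ \text{ on }\Omega_4\setminus X_1. \tag{17}$$

**Step 3: the Poincaré inequality for the tilt $\mu/2$.** The weight $w=t^{p/2}$ is a constant multiple of $[F_{\mu/2}]^p$, so $C_2(w)\le\nu$. Use a $1$-Lipschitz test function that equals $1$ on $\Omega_1$ and $0$ outside $\Omega_2$. By (17), for $K$ large,
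$$\min\Big\{\int_{\Omega_1}w,\ \int_{\mathbb C\setminus\Omega_2}w\Big\}\le C\nu^2L^2e^{-N/2}\le e^{-N/4}.$$
The first integral is at least $c$, by (1) and (17). So the second is at most $e^{-N/4}$, and (1) gives $w\le Ce^{-N/4}$ outside $\Omega_3$. Together with (17), this shows that
$$t\le\tfrac1{10}\ \text{ outside }X_1,\qquad\psi_{\mu/2}(\lambda_1)^2\ge\tfrac1{10}. \tag{18}$$

**Step 4: the contradiction.** Suppose first that $\mu=0$. Since $s(\lambda_2)=0$, the point $\lambda_2$ lies outside $X_1$. Then $t(\lambda_2)<t(\lambda_1)$, which contradicts $\psi_0(\lambda_2)\ge\psi_0(\lambda_1)$.

Suppose now that $\mu\neq0$, so that $|\mu|\ge1/(2a)$. Choose $v\in\{\pm e_1,\pm e_2\}$ with $\mu\cdot v\le-a|\mu|/2\le-1/4$, and put $\lambda_3=\lambda_1+v$. By (2), both $s(\lambda_3)$ and $\psi_{\mu/2}(\lambda_3)$ are at least $1/5$. At $z=\lambda_1$ and $z=\lambda_3$, (5) gives
$$u(z)-1=V(z)/F(z)=\gamma e^{\pi\bar\mu z}\big(1+O(e^{-4N})\big).$$
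As $e^{-\pi/4}<1/2$, it follows that $|u(\lambda_3)-1|\le\frac12|u(\lambda_1)-1|$.

Now use $(\mu/2,\lambda_1,\lambda_3)$ in the definition of $\delta$, and compare with (16):
$$\tfrac1{500}|u(\lambda_1)-1|\le\delta\le2\psi_0(\lambda_1)^2|u(\lambda_1)-1|.$$
Thus $\psi_0(\lambda_1)\ge c$. By (2) and (18), both $\psi_0$ and $\psi_{\mu/2}$ take values in $[c,1]$ on a disc of absolute radius around $\lambda_1$. Their quotient is a constant multiple of $e^{\pi\mu\cdot z/2}$, so $|\mu|\le C$. For small $a$, this contradicts $|\mu|\ge1/(2a)$. ∎

### 4.3 The rate is optimal

The next criterion supplies signals to which Theorem 4 applies, and it also gives the matching upper bound. For a set $Z\subset\mathbb C$, write $d_Z:=\min\{1,\operatorname{dist}(\cdot,Z)\}$.

**Proposition 5.** *Let $n\ge2$, and let $Z$ have at most $n$ points in each unit disc. Let $\phi$ be a real $C^2$ function whose Hessian has norm at most $\pi/2$. If $F$ is entire and*
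$$A^{-1}d_Ze^\phi\le|F|\le A\,d_Ze^\phi,$$
*then $F=\mathcal Bf$ for a signal $f$ with $\mathcal P_{p,q}(f)\le A^4e^{C\log^2n}$ for all $p,q\in[1,2]$.*

*Proof.* Up to a factor in $[A^{-2},A^2]$, the weight $[F_\tau]^p$ equals $w=d_Z^pe^{-U}$, where the eigenvalues of the Hessian of $U$ lie in $[\pi/2,3\pi]$. In particular, it is integrable. By (4), it suffices to prove $C_1(w)\le e^{C\log^2n}$. After translating and normalizing, we may assume $\min U=U(0)=0$.

We use the following observation. Given $z\notin Z$ and $r\ge1$, for all directions outside a set of angular measure $1/100$,
$$d_Z\ge\frac{c}{nr^2}\,d_Z(z)\quad\text{on the segment of length }2r\text{ starting at }z. \tag{19}$$
Indeed, only the $O(nr^2)$ points $z_j\in Z\cap B(z,2r+1)$ matter. A ray from $z$ making an angle of at least $\theta\in(0,\pi/2]$ with $z_j-z$ stays at distance at least $|z-z_j|\sin\theta$ from $z_j$. Take $\theta=c/(nr^2)$.

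*Outside a disc.* Let $|z|\ge r\ge20$, and let $v$ be a unit vector within angle $\pi/3$ of $-\nabla U(z)$. Since $|\nabla U(z)|\ge\pi r/2$, we have $U(z+tv)\le U(z)-tr/2$ for $0\le t\le1$. Combining this with the case $r=1$ of (19), we find a set of directions of measure at least $2$ for which
$$w(z)\le Cn^2e^{-tr/2}w(z+tv),\qquad0\le t\le1.$$
Multiply the inequality $|\chi(z)|\le|\chi(z+v)|+\int_0^1|\nabla\chi(z+tv)|\,dt$ by $w(z)$ and average over these directions. Then enlarge the average to all directions and integrate in $z$. This gives
$$\int_{\mathbb C\setminus B_r}|\chi|w\le Cn^2\Big(e^{-r/2}\int|\chi|w+\int|\nabla\chi|w\Big).$$
With $r=C\log n$, we conclude that
$$\int|\chi|w\le2\int_{B_r}|\chi|w+Cn^2\int|\nabla\chi|w. \tag{20}$$

*Inside the disc.* For $z\in B_r\setminus Z$, let $S(z)\subset B_r$ be the set of points seen from $z$ in a direction satisfying (19). Then $|S(z)|\ge\frac34|B_r|$. Put
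$$T(z):=\frac{2}{|B_r|}\int_{S(z)}|\chi(z)-\chi(y)|\,dy.$$
Averaging over $S(z)\cap S(z')$ shows that $|\chi(z)-\chi(z')|\le T(z)+T(z')$. Polar coordinates and (19) give
$$d_Z(z)^pT(z)\le Cn^2r^4\int_{B_r}\frac{|\nabla\chi(y)|\,d_Z(y)^p}{|z-y|}\,dy.$$
If $b$ is the mean of $\chi$ on $B_r$ with respect to $d_Z^p$, it follows that
$$\int_{B_r}|\chi-b|\,d_Z^p\le2\int_{B_r}T\,d_Z^p\le Cn^2r^5\int_{B_r}|\nabla\chi|\,d_Z^p.$$
Since $0\le U\le5r^2$ on $B_r$, applying (20) to $\chi-b$ finishes the proof. ∎

**Example.** A polynomial with simple zeros $z_j$ satisfies the hypothesis with $\phi=\frac12\sum_j\log(k^2+|z-z_j|^2)$, for large $k$ and $A$. So the signals with finite $\mathcal P_{p,q}$ are dense in $L^2(\mathbb R)$. The Weierstrass sigma function of a square lattice of density $\beta\le1/2$ satisfies the hypothesis with $\phi=\beta\pi|z|^2/2$. It has order two.

**Theorem 6.** *For every lattice $\Lambda$ with $\rho=\rho(\Lambda)\le c$ and all $p,q\in[1,2]$,*
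$$e^{c/\rho^2}\le\inf_{f\in\mathfrak C(\Lambda)}\mathcal P_{p,q}(f)\le e^{C/\rho^2}.$$

*Proof.* By (3), $0\notin\mathfrak C(\Lambda)$, so the lower bound is Theorem 4.

For the upper bound, consider the rows of $\Lambda$ parallel to a shortest period $v$. Their spacing $a$ is at least $\sqrt3|v|/2$, which implies $\rho\le a\le2\rho$. The hypothesis of Proposition 5 is invariant under rigid motions, so we may assume $\Lambda\subset\mathbb R+ia\mathbb Z$.

Let $b=\pi/(2a)$ and $F^\pm(z)=\cosh(bz\pm i\pi/4)$. Up to normalization, these are the counterexamples of [4]. They are not proportional, and
$$|F^\pm(x+iy)|^2=\sinh^2(bx)+\tfrac12\big(1\mp\sin(\pi y/a)\big).$$
So their moduli agree on $\Lambda$. The zero set of $F^+$ is $Z=i(a/2+2a\mathbb Z)$, and
$$|F^+|\asymp e^{b|x|}\min\{1,\operatorname{dist}(\cdot,Z)/a\}.$$
The function $\phi=b\sqrt{b^2+x^2}$ has Hessian of norm at most one and differs from $b|x|$ by at most $b^2$. Proposition 5 therefore applies with $n\le C/a$ and $A=Ce^{b^2}/a$. ∎

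### 4.4 Two further priors that restore uniqueness

Let $c_2(f)$ be the best constant in
$$\inf_{\theta\in\mathbb R}\|f-e^{i\theta}g\|_2\le c_2(f)\,\big\||\mathcal Gf|-|\mathcal Gg|\big\|_{L^2(\mathbb R^2)},\qquad g\in L^2(\mathbb R).$$
It is finite for the Gaussian [6]. The tilts of the Gaussian are multiples of its time-frequency shifts, so they have the same constant.

**Corollary 7.** *Let $f\neq0$ and $\nu\ge2$. Suppose that every tilt $f_\tau$ exists in $L^2(\mathbb R)$ and satisfies $c_2(f_\tau)\le\nu$. Then $f\notin\mathfrak C(\Lambda)$ whenever $\rho(\Lambda)\le c/\sqrt{\log\nu}$.*

*Proof.* It suffices to prove
$$C_2(|\mathcal Gf|^2)^2\le\frac{1+c_2(f)^2}{4\pi}$$
and to apply this to each tilt. A related lower bound for the stability constant appears in [9].

Work in $L^2(e^{-\pi|z|^2}dz)$, and let $\Pi$ be the orthogonal projection onto $\mathcal F^2$. Hörmander's estimate for this weight states that $\|v-\Pi v\|^2\le\pi^{-1}\|\bar\partial v\|^2$. Let $\chi$ be bounded, real and Lipschitz with $\int\chi[F]^2=0$, and set $H=\Pi(\chi F)$. Then $H\perp F$ and
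$$\|\chi F-H\|^2\le\frac1{4\pi}\int|\nabla\chi|^2[F]^2=:\varepsilon^2.$$
For $t>0$, the distance from $F$ to the unimodular multiples of $F+itH$ equals $t\|H\|$. The moduli of $F$ and $F+itH$ differ in norm by at most $t\varepsilon+o(t)$. Letting $t\to0$ gives $\|H\|\le c_2(f)\varepsilon$. Hence $\|\chi F\|^2\le(1+c_2(f)^2)\varepsilon^2$. ∎

The second consequence combines Theorem 4 with the observation of [1, Section 3.1] that a common entire multiplier preserves equality of moduli.

**Corollary 8.** *Let $0\neq f\in L^2(\mathbb R)$ and $0<\sigma\le1$. Suppose that the zeros of $\mathcal Bf$ are simple and have mutual distances at least $\sigma$. Then $f\notin\mathfrak C(\Lambda)$ whenever $\rho(\Lambda)\le c\sigma$.*

*Proof.* Let $F=\mathcal Bf$, and let $G\in\mathcal F^2$ satisfy $|G|=|F|$ on $\Lambda$. Passing to $F(\sigma z)$ and $G(\sigma z)$, we may assume $\sigma=1$.

We first complete the zeros of $F$ to a perturbed lattice. Tile the plane by half-open squares centred at the points $\gamma$ of $\Gamma=\frac14(\mathbb Z+i\mathbb Z)$. Let $z_\gamma$ be the zero of $F$ in the square of $\gamma$ if there is one, and let $z_\gamma=\gamma$ otherwise. The set $Z=\{z_\gamma\}$ is $\frac18$-separated. With $\wp$ the Weierstrass function of $\Gamma$, define
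$$\Phi(z):=-\wp(z)+\sum_{\gamma\in\Gamma}\big((z-\gamma)^{-2}-(z-z_\gamma)^{-2}\big).$$
The terms with $|z-\gamma|\ge1$ are $O(|z-\gamma|^{-3})$. Since $\wp$ is periodic,
$$\Phi(z)=-\sum_{|z-\gamma|<1}(z-z_\gamma)^{-2}+O(1). \tag{21}$$

The principal parts of $\Phi$ are $-(z-z_\gamma)^{-2}$. Integrating twice and exponentiating therefore gives an entire function $F^\sharp$ with $(\log F^\sharp)''=\Phi$ and with simple zeros exactly on $Z$.

Fix a smooth function $\vartheta$ on $(0,\infty)$ with $\vartheta(r)=\log r$ near $0$ and $\vartheta(r)=0$ for $r\ge1/20$. By (21),
$$\phi:=\log|F^\sharp|-\sum_\gamma\vartheta(|z-z_\gamma|)$$
is smooth with Hessian $O(1)$. Moreover, $|F^\sharp|\asymp d_Ze^\phi$. In particular, $\log|F^\sharp(z)|\le C|z|^2$ for large $|z|$.

The quotient $F^\sharp/F$ is entire, so $G^\sharp:=GF^\sharp/F$ is entire and $|G^\sharp|=|F^\sharp|$ on $\Lambda$. Its Nevanlinna characteristic is at most the sum of those of $G$, $F^\sharp$ and $F$, plus a constant. Hence also $\log|G^\sharp(z)|\le C|z|^2$ for large $|z|$.

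For a small absolute $\varepsilon$, both $F^\sharp(\varepsilon z)$ and $G^\sharp(\varepsilon z)$ thus belong to $\mathcal F^2$. The first satisfies the hypothesis of Proposition 5 with absolute $n$ and $A$. Theorem 4, applied on $\Lambda/\varepsilon$, gives $F^\sharp\sim G^\sharp$, and so $F\sim G$. ∎

The zeros of $F^+$ in Theorem 6 are $2a$ apart, so the linear dependence on $\sigma$ cannot be improved.

### 4.5 Discussion of Theorem 4

1. The instability does not rely on the convention $\mathcal P_{p,q}=\infty$. Let $f\in\mathfrak C(\Lambda)$ be arbitrary, with $\rho(\Lambda)\le c$, and let $0<t\le1$. All tilts of $F(z/\sqrt{1+t})$ give integrable weights, and this function is a counterexample on $\sqrt{1+t}\,\Lambda$. Theorem 4 and a change of variables yield a point $\zeta$ such that
$$C_q\Big(\big(|\mathcal Gf|\,e^{-\pi t|\cdot-\zeta|^2/2}\big)^p\Big)\ge e^{c/\rho(\Lambda)^2}.$$
So the spectrogram of every counterexample has an exponentially small spectral gap and Cheeger constant once it is multiplied by a suitably centred, arbitrarily wide Gaussian.

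2. Theorem 6 determines the order of the exponent, but not its best constant. We prove optimality for Poincaré and Cheeger constants only, and do not claim it for Corollary 7.

3. The local Lipschitz constant in [1] uses a Sobolev norm with an additional polynomial weight, which is not invariant under time-frequency shifts. We make no claim about that constant.

## References

[1] R. Alaifari, F. Bartolucci, S. Steinerberger, M. Wellershoff, *On the connection between uniqueness from samples and stability in Gabor phase retrieval*, arXiv:2205.07013.

[2] R. Alaifari, P. Grohs, *Gabor phase retrieval is severely ill-posed*, Appl. Comput. Harmon. Anal. 50 (2021), 401–419.

[3] R. Alaifari, B. Pineau, M. A. Taylor, M. Wellershoff, *Cheeger's constant for the Gabor transform and ripples*, arXiv:2512.18058.

[4] R. Alaifari, M. Wellershoff, *Phase retrieval from sampled Gabor transform magnitudes: counterexamples*, J. Fourier Anal. Appl. 28, article 9; arXiv:2010.01078.

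[5] K. Astala, T. Iwaniec, G. Martin, *Elliptic Partial Differential Equations and Quasiconformal Mappings in the Plane*, Princeton University Press, 2009.

[6] S. Bertolini, J. de Dios Pont, B. Pineau, M. A. Taylor, J. P. G. Ramos, *$L^2$-stability for STFT phase retrieval*, arXiv:2605.20527.

[7] Y. Chen, R. Eldan, *Localization schemes: a framework for proving mixing bounds for Markov chains*, Proc. FOCS 2022.

[8] J. de Dios Pont, J. Greilhuber, L. Liehr, M. A. Taylor, *Phase retrieval from a uniformly discrete point set*, arXiv:2609.28341.

[9] H. Führ, M. Getter, *Cheeger bounds for stable phase retrieval in reproducing kernel Hilbert spaces*, arXiv:2512.24169.

[10] P. Grohs, L. Liehr, *On foundational discretization barriers in STFT phase retrieval*, J. Fourier Anal. Appl. 28 (2022), article 39.

[11] P. Grohs, L. Liehr, *Injectivity of Gabor phase retrieval from lattice measurements*, Appl. Comput. Harmon. Anal. 62 (2023), 173–193.

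[12] P. Grohs, L. Liehr, M. Rathmair, *Phase retrieval in Fock space and perturbation of Liouville sets*, arXiv:2308.00385.

[13] P. Grohs, M. Rathmair, *Stable Gabor phase retrieval and spectral clustering*, Comm. Pure Appl. Math. 72 (2019), 981–1043.

[14] M. Wellershoff, *On a dense set of functions determined by sampled Gabor magnitude*, arXiv:2507.14556.
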